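\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Round Complexity of Distributed Non-Convex Learning:\\ Variance Reduction Is Optimal among All Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds of communication are needed to find an $\eps$-stationary point of a smooth non-convex population loss in high dimension, when each of $M$ workers holds $m$ independent samples. With the smoothness, variance and initial gap normalized to one, and with enough samples in total, the answer is
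\[
\tilde\Theta\Big(1+\min\Big\{\frac{1}{\sqrt m\,\eps^{2}},\ \frac{1}{m\,\eps^{3}}\Big\}\Big).
\]
A variance reduced method attains this bound. The lower bound holds for every randomized protocol. Workers may know their loss functions completely, compute without limit, and send arbitrary messages of any polynomial size. Adding workers therefore saves at most a polylogarithmic factor in rounds. Reaching the best accuracy available from $n$ samples takes $\tilde\Theta(\min\{M,n^{1/6}\sqrt M\})$ rounds. For $m\ge\eps^{-2}$ we also bound the optimal time of asynchronous workers with unequal latencies, and show that fast workers cannot replace slow ones by reusing their data.
\end{abstract}

\section{Introduction}

Large training sets are stored on many machines, and exchanging messages is often slower than computing gradients. Asynchronous methods let a worker proceed without waiting for the others \cite{lian}. Variance reduction lets it take many accurate steps from one shared gradient. Huo and Huang \cite{huo} combined the two for non-convex problems. They proved an $O(1/T)$ rate for asynchronous SVRG under a bounded delay, and inferred a linear speedup. The question behind their work is how fast a group of workers can train a non-convex model, and how much an additional worker helps.

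The number of gradient evaluations is now well understood. Recursive estimators \cite{sarah,spider,snvrg} use $O(\eps^{-3})$ stochastic gradients, or $O(n+\sqrt n\,\eps^{-2})$ for a sum of $n$ functions. Both rates are optimal for first-order oracles \cite{arjevani,peng}. They extend to delayed gradients \cite{jiang}, and optimal times are known for zero-respecting methods on workers of unequal speed \cite{tyurin,freya}.

Less is known about communication. Local variance reduced steps save rounds \cite{lee,murata,patel}. The multi-round lower bounds of \cite{as,lee,woodworth,patel}, however, restrict either the points that a worker may form or its number of oracle calls. They do not cover a worker that examines its losses everywhere and sends a summary of what it finds. Such a worker might, for example, prepare a later part of the optimization path while another worker computes an earlier part. Even the number of samples needed with this kind of access is raised as an open question in \cite{arora,mbprox}. For convex losses that question was answered in \cite{foster}.

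In this paper we drop these restrictions and limit only the total number of bits. To our knowledge, this gives the first tight bounds on the rounds of non-convex learning that hold for all protocols and all local sample sizes. Our contributions, stated for unit smoothness, variance and gap, are the following.
\begin{itemize}
\item If $m\lesssim\eps^{-2}$, then $\Theta(\eps^{-2}/\sqrt m)$ rounds are necessary and sufficient. Unlimited local computation saves a factor $\sqrt m$ over gradient descent and no more.
\item If $m\gtrsim\eps^{-2}$, then $\tilde\Theta(1+\eps^{-3}/m)$ rounds are necessary and sufficient. Up to logarithms, nothing beats passing the model from one worker to the next.
\item If $m\ge\eps^{-2}$ and the workers are asynchronous with latencies $h_1\le h_2\le\cdots$, the optimal time is bounded above and below by quantities of order $\mu h_\mu$ with $\mu=\tilde\Theta(\eps^{-3}/m)$.
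\end{itemize}
The upper bounds combine known estimators. The lower bounds are the main result.

\section{Notation}

We study the problem
\begin{equation}\label{prob}
\min_{x\in\RR^d} f(x)=\E_{z\sim\mathcal D}\,f_z(x).
\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $[n]=\{1,\dots,n\}$. Norms are Euclidean or operator norms.

\begin{assumption}\label{ass}
The data and the losses satisfy the following conditions.
\begin{itemize}
\item \textbf{Independence:} Each of $M$ workers holds $m$ samples. All $n=Mm$ samples are drawn independently from $\mathcal D$.
\item \textbf{Lipschitz Gradient:} $\|\nabla f_z(x)-\nabla f_z(y)\|\le L\|x-y\|$ for all $x,y,z$.
\item \textbf{Bounded Variance:} $\E\|\nabla f_z(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
\item \textbf{Bounded Gap:} $f(0)-\inf f\le\Delta$.
\end{itemize}
\end{assumption}

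Each worker knows its $m$ functions completely. A server keeps a board that everyone can read. In each \emph{round}, every worker may write a message. The message is an arbitrary measurable function of the worker's samples, the earlier messages and shared random coins. The output $\hat x$ is a function of the final board and the coins.

A protocol uses $B$ bits if, for each value of the coins, the final board has at most $2^B$ possible values. Some such limit is needed, since otherwise the workers could send their entire functions in one round. A protocol \emph{solves} (\ref{prob}) if $\|\nabla f(\hat x)\|\le\eps$ with probability at least $2/3$ for every $\mathcal D$ satisfying Assumption \ref{ass}.

Throughout, $\eps\le\min\{\sigma,\sqrt{L\Delta}\}$ and $B\ge3$. We write
\[
n_*=\frac{L\Delta\sigma}{\eps^3}+\frac{\sigma^2}{\eps^2},\qquad
r_*=\min\Big\{\frac{L\Delta}{\sqrt m\,\eps^2},\frac{L\Delta\sigma}{m\,\eps^3}\Big\},\qquad
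\mathcal L=1+\log\frac{n\sigma\log B}{\eps}.
\]

\section{Variance Reduction for Distributed-memory Architecture}

\subsection{Algorithm Description}

Algorithm \ref{alg} uses a nested form \cite{snvrg} of the SARAH/SPIDER estimator \cite{sarah,spider}. As in \cite{lee}, one worker at a time takes the inner steps. Its parameters are
\[
\eta=\frac{\eps}{80L},\quad T=\Big\lceil\frac{16\Delta}{\eta\eps}\Big\rceil,\quad q=\Big\lceil\frac{\sigma}{L\eta}\Big\rceil,\quad b=\min\{\lfloor\sqrt m\rfloor,q\},\quad p=\lceil q/b\rceil .
\]
Each worker divides its data into packets of $b^2$ samples, and each packet is used once. Several workers update $\tilde v$ in parallel by posting packet averages. One worker then takes $b$ steps with one packet and posts the new iterate. If $b=q$, the packets are needed one at a time, so a worker continues alone until its packets run out.

\begin{algorithm}[h]
\caption{Relay-VR}\label{alg}
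\begin{algorithmic}
\STATE Set $x_0=0$ and draw $t^*$ uniformly from $\{0,\dots,T-1\}$.
\FOR{$t=0,\dots,t^*-1$}
\IF{$pb$ divides $t$}
\STATE $\tilde v\leftarrow$ mean of $\nabla f_z(x_t)$ over $p^2$ new packets; $v_t\leftarrow\tilde v$
\ELSIF{$b$ divides $t$}
\STATE $\tilde v\leftarrow\tilde v+{}$mean of $\nabla f_z(x_t)-\nabla f_z(x_{t-b})$ over $p$ new packets; $v_t\leftarrow\tilde v$
\ELSE
\STATE $v_t\leftarrow v_{t-1}+{}$mean of $\nabla f_z(x_t)-\nabla f_z(x_{t-1})$ over $b$ new local samples
\ENDIF
\STATE Let $s_t$ be $v_t/\|v_t\|$, rounded toward zero to multiples of $1/(2\sqrt d)$ ($s_t=0$ if $v_t=0$).
\STATE $x_{t+1}\leftarrow x_t-\eta s_t$
\ENDFOR
\STATE Output $x_{t^*}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{upper}
If $n\ge Cn_*$, Algorithm \ref{alg} solves (\ref{prob}) in $O(1+r_*)$ rounds. It posts $O(n_*)$ messages of $O(d\log(2dn_*))$ bits each.
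\end{theorem}

The algorithm uses only $O(1+n_*/m)$ workers. The next section shows that the remaining workers could not have saved many rounds.

\section{Lower Bounds for Distributed-memory Architecture}

\subsection{Instance Description}

\textbf{Small local data.} We use a chain of $K$ secret codewords, in the spirit of \cite{carmon,arjevani}. Each sample contains a table with exponentially many entries. The entry indexed by the current secret is a weak hint about the next secret, and all other entries are noise. Weak hints of this kind keep every loss smooth, as in \cite{peng}. One worker has too few hints to identify the next secret, so it cannot tell which part of its next table to send.

\textbf{Large local data.} Once $m\gg\sigma^2/\eps^2$, one worker can read all these hints, and that instance becomes easy. The difficulty must come from information that is private to a worker. In our second instance, each step forces the iterate to record private \emph{signatures} of about $\sigma^2/\eps^2$ samples. A sample that has signed gives no further hints. Its signature is a random function of all earlier signatures, so different parts of the path cannot be prepared in parallel.

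Two analytic tools turn this process into smooth losses. A \emph{folding map} stores a vector so that a large change in the stored copy causes only a tiny change in the decoded vector. Rapidly varying functions of the decoded vector then become smooth. A \emph{periodic clock} repeatedly builds and releases the constraints of the process. It is stationary only when most of them hold.

Several ingredients are borrowed. Tracing samples and then silencing them comes from fingerprinting attacks in adaptive data analysis \cite{hu,su}. There the analyst's future queries are hidden, whereas here the losses are known everywhere. Private check vectors resemble the information checking of \cite{rb}. Using many thresholds to avoid ambiguous comparisons is familiar from fixed-point hardness \cite{dgp}. Our communication argument is a form of round elimination for pointer chasing \cite{nw,mnsw}.

\subsection{Complexity Analysis}

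\begin{theorem}\label{small}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\le c_0\sigma^2/\eps^2$, and let $d$ be at least a fixed polynomial in $m$, $L\Delta/\eps^2$, $\log M$ and $\log B$. Every $B$-bit protocol that solves (\ref{prob}) in $r$ rounds satisfies
\[
r+1\ge c\,\frac{L\Delta}{\sqrt m\,\eps^2}.
\]
\end{theorem}

\begin{theorem}\label{large}
Let $m\ge c_0\sigma^2/\eps^2$, and let $d$ be at least a fixed polynomial in $n$, $\sigma/\eps$ and $\log B$. Put
\[
n_0=c\,\frac{\sigma\min\{L\Delta,\sigma^2\}}{\eps^3\mathcal L^7}.
\]
If a $B$-bit protocol solves (\ref{prob}) in $r$ rounds, then $n>n_0$ and $r+1\ge n_0/m$. This remains true if workers holding at most $n_0$ samples in total are merged into one party. The hard losses are $\sigma$-Lipschitz.
\end{theorem}

The required dimension is polynomial in $\log B$. Both theorems therefore cover any number of bits polynomial in $d$, including messages that contain Hessians or higher derivatives. Combining them with Theorem \ref{upper} gives the main result.

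\begin{corollary}\label{main}
Let $L\Delta=O(\sigma^2)$ and $n\ge Cn_*$. Let $d$ be as in Theorems \ref{small} and \ref{large}, and let $B\ge Cn_*d\log(2dn_*)$. The least number $r$ of rounds that solves (\ref{prob}) satisfies
\[
c\,r_*/\mathcal L^7\ \le\ r+1\ \le\ C(1+r_*).
\]
If $m\le c_0\sigma^2/\eps^2$, neither the factor $\mathcal L^7$ nor the condition $L\Delta=O(\sigma^2)$ is needed.
\end{corollary}

For example, let $L=\Delta=\sigma=1$. Theorems \ref{upper} and \ref{large}, applied to a single worker, show that the best accuracy available from $n$ samples is $\tilde\Theta(n^{-1/3})$. Substituting $\eps=Cn^{-1/3}$ and $m=n/M$ gives $\tilde\Theta(\min\{M,n^{1/6}\sqrt M\})$ rounds.

\section{Asynchronous Workers with Unequal Latencies}

Now let the workers act at any time. A message of worker $j$ appears on the board $h_j$ time units after it is written, where $0<h_1\le\dots\le h_M$. Computation takes no time. All written messages and their time stamps count toward the $B$ bits.

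\begin{theorem}\label{async}
Let $m\ge\sigma^2/\eps^2$, $\mu_-=\lfloor n_0/m\rfloor$ and $\mu_+=\lceil Cn_*/m\rceil$. If $M\ge\mu_+$, then (\ref{prob}) can be solved in time $O(\mu_+h_{\mu_+})$. In the dimension of Theorem \ref{large}, every asynchronous $B$-bit protocol that solves (\ref{prob}) needs time at least $(\mu_--3)\,h_{\mu_-+1}/2$.
\end{theorem}

For fixed $L,\Delta,\sigma$, the ratios $n_0/m$ and $n_*/m$ agree up to logarithms. Thus the fastest $\mu_-$ workers cannot shorten this bound, however small their latencies are and however often they reuse their data.

\section{Conclusion}

We determined the number of rounds needed for distributed non-convex learning with unrestricted workers. A single pass of a variance reduced method is optimal up to constants for small local data, and up to logarithms for large local data. For large local data the logarithmic factor remains, and the dependence on $L\Delta/\sigma^2$ is not settled when this ratio is large. The lower bounds need a polynomially large dimension, and fewer rounds may suffice in low dimension. The results concern the population loss, and we report no experiments.

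\appendix

\section{Proof of Theorem \ref{upper}}

For the analysis, run all $T$ steps. Call $pb$ consecutive steps an epoch. Within an epoch the sampling errors are martingale differences, and each step has length at most $\eta$. Their sum has second moment at most
\[
\frac{\sigma^2}{p^2b^2}+p\,\frac{(Lb\eta)^2}{pb^2}+b\,\frac{(L\eta)^2}{b}\le3L^2\eta^2 .
\]
Round each posted average to accuracy $L\eta/p$ in norm. This adds at most $L\eta$ to the error in an epoch. Hence $e_t=v_t-\nabla f(x_t)$ satisfies $\E\|e_t\|\le3L\eta$.

Since $\|s_t\|\le1$ and $\ip{v_t}{s_t}\ge\|v_t\|/2$,
\[
f(x_{t+1})\le f(x_t)-\tfrac\eta2\|\nabla f(x_t)\|+\tfrac{3\eta}2\|e_t\|+\tfrac{L\eta^2}2 .
\]
Summing gives $\E\|\nabla f(x_{t^*})\|\le2\Delta/(\eta T)+10L\eta\le\eps/4$. The output is therefore $\eps$-stationary with probability at least $3/4$.

The iterates lie on a grid inside the ball of radius $\eta T$. Each posted average has expected norm at most $\sqrt{2L\Delta}+L\eta T+\sigma$. Abort if one of them exceeds $Cn_*$ times this value. By Markov's inequality this happens with probability at most $1/20$. Otherwise each message has $O(d\log(2dn_*))$ bits.

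An epoch uses $2p^2$ packets, and $pb<2q$. So $O(qT+q^2)=O(n_*)$ samples are used, and packets cover at least half of each worker's data. If $m<q^2$, then $b\ge\sqrt m/2$, and two rounds per $b$ steps suffice. If $m\ge q^2$, one round per participating worker suffices, which gives $O(1+qT/m)$ rounds. In both cases the count is $O(1+r_*)$. \qed

\section{Auxiliary Lemmas}

\subsection*{Communication}

\begin{lemma}\label{index}
Let $(Y_w)$ be finitely many independent random variables, and let $W$ be a function of them with at most $2^B$ values. Let $\mathrm{tv}_w$ be the total variation distance between the law of $(W,Y_w)$ and the product of its marginals. For any probability vector $(p_w)$ with entries at most $p$, we have $\sum_wp_w\mathrm{tv}_w\le\sqrt{pB}$.
\end{lemma}

\begin{proof}
By independence, $\sum_wI(W;Y_w)\le H(W)\le B\log2$. Pinsker's inequality gives $\sum_w\mathrm{tv}_w^2\le B$. Now apply Cauchy--Schwarz and $\sum_wp_w^2\le p$.
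\end{proof}

\begin{lemma}\label{rounds}
Let $V=(V_1,\dots,V_K)$ have independent finite-valued entries. Each of at most $M$ parties has finitely supported input laws $P^0,\dots,P^K$, called levels. The law $P^t$ depends on $V$ only through $V_1,\dots,V_t$. Given $V$ and the levels of the parties, their inputs are independent.

Suppose the following holds for every party, every $1\le t<K$, every fixed value of $V_1,\dots,V_{t-1}$, and every function $W$ of the party's input with at most $2^B$ values: the laws of $(V,W)$ at levels $t$ and $t+1$ are within total variation $\zeta$.

Let all parties be at level $K$, and let $r<u\le K$. Then a $B$-bit protocol with $r$ rounds outputs $V_u$ with probability at most $\max_v\Pr(V_u=v)+(3MK)^K\zeta$.
\end{lemma}

\begin{proof}
Fix the coins, and let $\Pi_i$ be the board after $i$ rounds. Let $\rho_i$ be the largest distance between the laws of $(V,\Pi_i)$ under two assignments of levels that are all at least $i$. Then $\rho_0=0$. The inputs consistent with a board form a product set. So, given $(V,\Pi_{i-1})$, the inputs remain independent, and the conditional law of each input does not depend on the levels of the others.

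Move one party from level $t\ge i$ to level $t+1$. Given $(V,\Pi_{i-1})$, the other messages of round $i$ have the same law before and after the move. It therefore suffices to compare the laws of $(V,W)$, where $W$ consists of $\Pi_{i-1}$ and this party's next message.

In each of the two experiments, lower all other parties to level $i-1$. This changes the law of $(V,\Pi_{i-1})$ by at most $\rho_{i-1}$. It leaves the conditional law of the party's next message unchanged. Now condition on $V_1,\dots,V_{t-1}$ and on the other inputs. Those inputs carry no further information about $V$ or about the party's input, and $W$ becomes a function of that input. The remaining distance is at most $\zeta$.

Any two assignments are joined by at most $MK$ such moves. Thus $\rho_i\le MK(2\rho_{i-1}+\zeta)$, and $\rho_r\le(3MK)^r\zeta$. When all parties are at level $r$, the board is independent of $V_u$.
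\end{proof}

\subsection*{Smooth functions}

Call a smooth map \emph{$R$-regular} if its values and its first two derivatives have norm at most $R$. Fix a smooth function $\theta$ that equals $0$ on $(-\infty,0]$, equals $\pi/2$ on $[1,\infty)$, and has $\theta'>0$ in between. Put $\omega=\sin^2\theta$, so that $0\le\omega'\le C\sqrt\omega$. Define
\[
\ell(p;e,a)=1+\omega(4-\|p\|)\big(\|p\|^2-2\ip pe+a-1\big),\qquad
\kappa(p)=\int_0^{\|p\|}\omega(u-2)\,du .
\]
We use two elementary facts.
\begin{itemize}
\item[(F1)] If $a=\|e\|^2\le1$, then $\ell=\|p-e\|^2$ for $\|p\|\le3$, and $\ell\ge1$ for $\|p\|\ge3$.
\item[(F2)] The function $\kappa\ge0$ vanishes for $\|p\|\le2$ and has bounded first and second derivatives. Also $\|\nabla\kappa(p)\|=1$ for $\|p\|\ge3$, and $\ip{\nabla\kappa(p)}{p-e}\ge0$ whenever $\|e\|\le1$.
\end{itemize}
We will rescale losses by
\begin{equation}\label{scale}
f_z(x)\ \mapsto\ G\lambda f_z(x/\lambda).
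\end{equation}
This multiplies gradients by $G$, the smoothness by $G/\lambda$ and the gap by $G\lambda$. Unused coordinates can always be added.

\begin{lemma}\label{gates}
Let $x=(x_1,\dots,x_K)$ consist of blocks, and let $a_t=\sin^2\theta_t(x_t)$, where each $\theta_t$ is $C$-regular. If $F_S(x)$ is $R$-regular for every $S\subseteq[K]$, then
$\sum_S\prod_{t\in S}a_t\prod_{t\notin S}(1-a_t)\,F_S$ is $C'R$-regular, with $C'$ independent of $K$.
\end{lemma}

\begin{proof}
The sum equals $\ip{\Psi}{\mathrm{diag}(F_S)\Psi}$, where $\Psi=\bigotimes_t(\cos\theta_t,\sin\theta_t)$. Let $\Psi_t$ and $\Psi_{st}$ be obtained by rotating the indicated factors by a right angle. These vectors and $\Psi$ are orthonormal. Along a unit direction,
\[
\dot\Psi=\sum_t\dot\theta_t\Psi_t,\qquad
\ddot\Psi=\sum_t\ddot\theta_t\Psi_t-\sum_t\dot\theta_t^2\,\Psi+2\sum_{s<t}\dot\theta_s\dot\theta_t\Psi_{st}.
\]
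Since $\sum_t\dot\theta_t^2$ and $\sum_t|\ddot\theta_t|$ are bounded by a constant, so are both derivatives. The product rule finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{small}}

\textbf{Construction.} Let $K\ge1$, $R=\sqrt{200m}$, $\eta=c/(RK^2)$, and
\[
D=\big\lceil C\big(m\log(1/\eta)+K\log(2MK)+\log B\big)\big\rceil .
\]
By Hoeffding's inequality and a greedy choice, there is a set $\mathcal C\subset\{\pm D^{-1/2}\}^D$ with $|\mathcal C|\ge e^{D/8}$ and pairwise distances at least $1$. Fix $v_0\in\mathcal C$, and draw $v_1,\dots,v_{K+1}$ independently and uniformly from $\mathcal C$.

A sample $z$ is an array of independent entries $(b_{t,w},X_{t,w})$, with $0\le t\le K$ and $w\in\mathcal C$. If $w\ne v_t$, the entry is \emph{null}: $b_{t,w}$ is Bernoulli$(\eta)$, and $X_{t,w}$ is independent and uniform on $\{\pm D^{-1/2}\}^D$. The entry $(t,v_t)$ is \emph{planted}: its bit is $1$, and its vector has independent coordinates $\pm D^{-1/2}$ and mean $v_{t+1}/R$.

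For $x=(x_1,\dots,x_K)\in\RR^{KD}$, put $x_0=v_0$ and
\begin{gather*}
d_t=\min\{\|x_t-w\|:b_{t,w}=1\},\qquad a_t=\omega(3-10d_t),\\
q_t=R\sum_{w\in\mathcal C}\omega(4-10\|x_{t-1}-w\|)\,X_{t-1,w}.
\end{gather*}
With a large constant $C_1$, define
\[
f_z(x)=\sum_{t=1}^K\Big(\prod_{s<t}a_s\Big)(1-a_t)\,\ell(x_t;q_t,1)
+C_1\sum_{t=1}^K\Big[\omega\Big(\frac{10d_t-1}3\Big)+\kappa(x_t)\Big].
\]
The distance $d_t$ is smooth where $0<d_t<1/2$, and at most one term of $q_t$ is nonzero. By Lemma \ref{gates}, the first sum is $CR$-regular. Hence $f_z$ is $CR$-smooth.

\textbf{The population loss.} Let $f_z^\circ$ be obtained by replacing $d_t$ with $\|x_t-v_t\|$, and let $f^\circ=\E f_z^\circ$. In $f_z^\circ$ we have $q_t=RX_{t-1,v_{t-1}}$ wherever term $t$ has nonzero weight. So $f^\circ$ is given by the same formula with $q_t=v_t$. In particular, $f^\circ\ge0$, $f^\circ(0)\le CK$ and $\|\nabla f_z^\circ-\nabla f^\circ\|\le CR$.

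The functions $f_z$ and $f_z^\circ$ agree near $x$ unless some $w\ne v_t$ with $\|x_t-w\|<1/2$ has $b_{t,w}=1$. This event has probability at most $\eta K$. On it, their values differ by at most $C(R+K)$ and their gradients by at most $C(R+\sqrt K)$. Our choice of $\eta$ gives
\[
|f-f^\circ|\le1,\qquad\|\nabla f-\nabla f^\circ\|\le1/4,\qquad\E\|\nabla f_z-\nabla f\|^2\le CR^2 .
\]

Suppose $\|\nabla f(x)\|\le1/4$, so that $\|\nabla f^\circ(x)\|\le1/2$. The first sum in $f^\circ$ is $C$-regular. For large $C_1$, the second sum therefore excludes both $\|x_t\|\ge3$ and $\|x_t-v_t\|\in[0.2,0.3]$. Each $a_t$ is then locally equal to $0$ or $1$. If $t$ is the first index with $\|x_t-v_t\|>0.3$, the first sum equals $\|x_t-v_t\|^2$ near $x$. By (F2), the derivative of $f^\circ$ in the unit direction of $x_t-v_t$ is at least $0.6$, which is impossible. Hence $\|x_K-v_K\|<0.2$, and $x$ determines $v_K$.

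\textbf{Rounds.} We apply Lemma \ref{rounds} to $V=(v_1,\dots,v_{K+1})$. At level $t$, a worker's rows $0,\dots,t-1$ contain their planted entries, and all other entries are null. Group the worker's $m$ copies of each entry into one variable. The density of a planted group relative to a null group has second moment
\[
\eta^{-m}(1+R^{-2})^{mD}\le e^{D/100}.
\]
Under the planted law, this density exceeds $e^{D/50}$ with probability at most $e^{-D/100}$. Condition the planted law on the complementary event. This changes it by at most $e^{-D/100}$ and gives a density $\Lambda_w\le2e^{D/50}$, where $w$ is the codeword being hinted at.

Fix $v_1,\dots,v_{t-1}$ and take level $t-1$ as the base measure. Let $Y'$ be the group at $(t-1,v_{t-1})$, and let $Y_w$ be the group at $(t,w)$. After the conditioning above, levels $t$ and $t+1$ have densities
\[
\Lambda_{v_t}(Y')\qquad\text{and}\qquad\Lambda_{v_t}(Y')\,\Lambda_{v_{t+1}}(Y_{v_t}).
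\]
Fix all entries outside row $t$. Reweighting by $\Lambda_{v_{t+1}}(Y_w)$ changes the law of a function $W$ by at most $2e^{D/50}\,\mathrm{tv}_w$. Bound the other density by $2e^{D/50}$, average over the uniform index $v_t$, and use Lemma \ref{index}. This gives
\[
\zeta\le4e^{D/25}\sqrt{Be^{-D/8}}+3e^{-D/100}\le7\sqrt B\,e^{-D/100}.
\]
By Lemma \ref{rounds}, a protocol with $r<K$ rounds finds $v_K$ with probability at most $1/10$. So it fails for some fixed choice of the secrets.

\textbf{Scaling.} Apply (\ref{scale}) with $G=4\eps$ and $\lambda=CGR/L$. The variance is at most $C\eps^2m\le\sigma^2$ if $c_0$ is small. The gap is at most $\Delta$ for $K=\lfloor cL\Delta/(\sqrt m\,\eps^2)\rfloor$. If $K=0$, the claim is trivial. \qed

\section{From Sequential Systems to Smooth Losses}

\subsection*{Folding}

\begin{lemma}\label{fold}
There is an absolute constant $\delta_1\in(0,1/10]$ with the following property. For all $D_0\ge1$ and $k\ge2$, there exist
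\begin{itemize}
\item $C$-regular maps $\Phi_j:\RR^{D_{j-1}}\to\RR^{D_j}$ for $j\in[k]$, with $\|\Phi_j\|\le1$ and $D_j\le C^jD_0$;
\item a $C$-regular function $\chi:\RR^{D_k}\to[0,1]$;
\item a smooth map $\Dec$ from an open neighborhood of the support of $\chi$ to $\RR^{D_0}$, with $\|\Dec\|\le4$ and with first two derivatives at most $C(0.9)^k$.
\end{itemize}
They satisfy the following. If $\|p_j-\Phi_j(p_{j-1})\|\le\delta\le\delta_1$ for all $j\in[k]$, then $\chi(p_k)=1$. If also $\|p_0\|\le2$, then $\|\Dec(p_k)-p_0\|\le80\delta$. If moreover $p_j=\Phi_j(p_{j-1})$ for all $j<k$, then $\|\Dec(p_k)-p_0\|\le(0.9)^k$.
\end{lemma}

\begin{proof}
\emph{One fold.} Fix a small absolute constant $\zeta$ and a dimension $D$. There is a bilinear map $(x,h)\mapsto J_xh$ from $\RR^D\times\RR^D$ to a space of dimension at most $CD$ such that, for unit vectors,
\begin{equation}\label{rip}
\Big|\ip{J_xh}{J_{x'}h'}-\tfrac12\big(\ip x{x'}\ip h{h'}+\ip x{h'}\ip h{x'}\big)\Big|\le\zeta .
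\end{equation}
This is the usual restricted isometry argument \cite{cp}. Apply a normalized Gaussian map to $(xh^\top+hx^\top)/2$. A union bound gives error $\zeta/2$ on the at most $17^{4D}$ quadruples from a $1/8$-net of the sphere. Four-linearity then gives (\ref{rip}).

For a unit vector $x$ we have $J_x^\top J_x=(I+xx^\top)/2+O(\zeta)$. Put
\[
w=J_x(J_x^\top J_x)^{-1}x,\qquad\Phi(x)=\Big(0.8\frac w{\|w\|},\,0.6x\Big),\qquad\pi(a,b)=\frac{J_b^\top a}{\|J_b^\top a\|}.
\]
Then $w=J_xx+O(\zeta)$ and $\|w\|=1+O(\zeta)$. At $(a,b)=\Phi(x)$ we have $J_b^\top a=0.48\,x/\|w\|$, so $\pi(\Phi(x))=x$. For a unit vector $h\perp x$ and a unit perturbation $(a',b')$, inequality (\ref{rip}) gives
\[
\ip h{J_b^\top a'}\le0.6/\sqrt2+O(\zeta),\qquad\ip h{J_{b'}^\top a}=O(\zeta).
\]
Thus $\|D\pi\|\le0.6/(0.48\sqrt2)+O(\zeta)\le0.89$ on the image $\Sigma$ of the unit sphere. The map $(a,b)\mapsto J_b^\top a$ is bilinear with bounded norm. So for an absolute $\delta_0>0$, we have $\|D^2\pi\|\le C$ and $\|D\pi\|\le0.9$ on the open $\delta_0$-neighborhood $\Omega$ of $\Sigma$.

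Extend $\Phi$ to $\RR^D$ by $\Phi(p)=\omega(4\|p\|-1)\Phi(p/\|p\|)$. This map is $C$-regular, because $J_x^\top J_x$ is uniformly well conditioned. Put $\chi_*(p)=\omega(2-8\|p-\Phi(\pi(p))\|^2/\delta_0^2)$ on $\Omega$, and $\chi_*=0$ elsewhere. It is $C$-regular and supported within distance $\delta_0/2$ of $\Sigma$. For a small absolute $\delta_1$, it equals $1$ within distance $20\delta_1$ of $\Sigma$.

\emph{Many folds.} Let $\bar p=\omega(3-\|p\|)\,p/4$ and $\Phi_1(p)=(\bar p,\sqrt{1-\|\bar p\|^2})$. Let $\Dec_1$ drop the last coordinate and multiply by $4$, and let $\chi_1=1$. For $j\ge2$, let $(\Phi_j,\pi_j,\chi_{*j})$ be one fold in dimension $D_{j-1}$, and set
\[
\Dec_j=\Dec_{j-1}\circ\pi_j,\qquad\chi_j=\chi_{*j}\cdot(\chi_{j-1}\circ\pi_j).
\]
Take $\Dec=\Dec_k$ and $\chi=\chi_k$. The chain rule gives
\begin{align*}
\|D\Dec_j\|&\le0.9\|D\Dec_{j-1}\|,&\|D^2\Dec_j\|&\le0.81\|D^2\Dec_{j-1}\|+C\|D\Dec_{j-1}\|,\\
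\|D\chi_j\|&\le0.9\|D\chi_{j-1}\|+C,&\|D^2\chi_j\|&\le0.81\|D^2\chi_{j-1}\|+C\|D\chi_{j-1}\|+C .
\end{align*}
These recursions prove the derivative bounds.

Along the given sequence, each $\Phi_j(p_{j-1})$ is a unit vector, and $p_j/\|p_j\|$ is within $2\delta$ of it. Put $y_k=p_k$ and $y_{j-1}=\pi_j(y_j)$. Suppose $j\ge2$ and $\|y_j-\Phi_j(p_{j-1})\|\le20\delta$. Then $\chi_{*j}(y_j)=1$, and $y_{j-1}$ is within $18\delta$ of $p_{j-1}/\|p_{j-1}\|$. It is therefore within $20\delta$ of $\Phi_{j-1}(p_{j-2})$. Downward induction gives the first two claims. If only the last link is inexact, the error shrinks by a factor $0.9$ at every step, which gives the third.
\end{proof}

\subsection*{The clock}

A \emph{sequential system} has an even length $K\ge2$, parameters $R\ge2$ and $\Gamma\ge1$, and a distribution of samples $z$. For each $t\in[K]$ it has smooth maps $e_t,e_{t,z}:(\RR^{D_0})^{t-1}\to\RR^{D_0}$. Odd indices are called \emph{soft} and even indices \emph{hard}. Put $\eta=c_1R^{-4}$ for a small absolute constant $c_1$. On inputs whose blocks have norm at most $4$, we require:
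\begin{itemize}
\item[(S1)] The first two derivatives of all the maps are at most $\Gamma$, and $\|e_t\|=1$. Also $\|e_{t,z}\|\le2R$ for soft $t$, and $\|e_{t,z}\|\le1$ for hard $t$.
\item[(S2)] For soft $t$, $\E_z|\ip u{e_{t,z}-e_t}|\le\eta$ for every unit vector $u$. For hard $t$, $\E_z\|e_{t,z}-e_t\|\le\eta$.
\end{itemize}
A sequence $\xi_1,\dots,\xi_K$ with $\|\xi_t\|\le4$ \emph{follows} the system if $\|\xi_t-e_t(\xi_1,\dots,\xi_{t-1})\|<\delta_1$ for every hard $t$ and for all but at most $K/4$ soft $t$.

\begin{lemma}\label{clock}
Let $k\ge C\log(\Gamma R)$ and $Kk\le R$. There are losses $f_z$ in dimension at most $C^kKD_0$ with the following properties.
\begin{enumerate}
\item The function $f_z$ is determined by the maps $(e_{t,z})_t$ through a fixed rule.
\item $\|\nabla f_z\|\le CR$, $\|\nabla^2f_z\|\le CR$ and $f(0)-\inf f\le CKk$.
\item Two fixed maps decode each point into two sequences with blocks of norm at most $4$. If $\|\nabla f\|\le c/k^2$ at the point, one of the two sequences follows the system.
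\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Penalties.} Use Lemma \ref{fold}, and put $\delta=\delta_1/200$. Let $x$ consist of work blocks $p_j\in\RR^{D_j}$ for $0\le j<k$, and registers $y_1,\dots,y_K\in\RR^{D_k}$. Write $\xi_t=\Dec(y_t)$, with $\xi_t=0$ where $\Dec$ is undefined. All maps $e_{t,z}$ are evaluated at these decoded vectors. Define
\begin{gather*}
\bar U_t=\prod_{s<t}\omega(2\chi(y_s)),\qquad U_t=\prod_{s\le t}\omega(2\chi(y_s)-1),\\
\gamma_t=\omega\Big(\frac2{\delta_1^2}\big(\|\xi_t\|^2-2\ip{\xi_t}{e_{t,z}}+1\big)-1\Big),\qquad
Z_t=\sum_{s\le t}\lambda_s\gamma_s,\qquad P_t=K\big(1-U_te^{-Z_t}\big).
\end{gather*}
Here $\lambda_s=1$ for hard $s$, $\lambda_s=\delta^2/K$ for soft $s$, and $P_0=0$. The penalty $P_t$ tests the first $t$ registers. To fill register $t$, write $p_k=y_t$ and use
\[
\ell_{t,0}=\ell(p_0;\bar U_te_{t,z},\bar U_t^2),\qquad
\ell_{t,j}=\ell\big(p_j;\Phi_j(p_{j-1}),\|\Phi_j(p_{j-1})\|^2\big)\quad(j\in[k]).
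\]
Put $W_{t,j}=K\omega(\ell_{t,j}/\delta^2-1)$, except that $W_{t,0}=0$ for soft $t$.

\emph{The loss.} Let $T=K(2k+3)$, and let $\tau$ be one more real variable. Divide $[0,T]$ into $K$ stages of $2k+3$ unit slots. Within a stage, the weights $w_0,w_0',\dots,w_k,w_k',w_*$ rise from $0$ to $1$ in this order, one per slot. Each is a translate of $\omega(\tau)$. In stage $t$, put
\[
H(\tau,x)=(1-w_*)\Big[P_{t-1}+\sum_{j=0}^k\big(w_j\ell_{t,j}+w_j'W_{t,j}\big)\Big]+w_*P_t .
\]
On $[T,4T]$, put $H=P_K\,\omega((4T-\tau)/(3T))$. Extend $H$ with period $4T$ to $\tau\ge0$, and by zero to $\tau<0$. The pieces join smoothly. With a second copy $x'$ of $x$ and a large constant $C_1$, define
\[
f_z(\tau,x,x')=H(\tau,x)+H(\tau-2T,x')+\int_\tau^\infty\omega\big(\tfrac32T+1-u\big)\,du+C_1\sum_{\text{blocks }p\text{ of }x,x'}\kappa(p).
\]
The two decoded sequences are those of $x$ and $x'$.

\emph{Regularity.} By Lemma \ref{gates}, $U_t$ and $\bar U_t$ are $C$-regular. Their supports lie where the decoders they multiply are defined. There, the first two derivatives of $e_{t,z}$ and $Z_t$ with respect to the registers are at most $CK(\Gamma+R)^2(0.9)^k\le\eta$. Hence $\ell_{t,0}$ is $CR$-regular for soft $t$, and the other $\ell_{t,j}$ are $C$-regular. The functions $W_{t,j}$ and $P_t$ are $CK$-regular. So $H$ is $C(R+Kk)$-regular, and the derivative bounds in part 2 follow.

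Let $f^\circ$ be the same function with $e_t$ in place of $e_{t,z}$. Then $f^\circ\ge0$ and $f^\circ(0)\le CT$. At a given point, $f_z$ depends on $z$ only through the current vector $e_{t,z}$ and at most two numbers $Z_s$ in each copy. The derivatives of these quantities contribute at most $CK\eta$ to the gradient.

Now hold these quantities fixed. The value and the gradient are affine in a soft $e_{t,z}$, with coefficients at most $C$, and (S2) gives $\|\E e_{t,z}-e_t\|\le\eta$. They are $CK$-Lipschitz in a hard $e_{t,z}$ and in $Z_s$. By (S2), the expected change of $Z_s$ is at most $CK\eta$. Therefore
\begin{equation}\label{close}
|f-f^\circ|+\|\nabla f-\nabla f^\circ\|\le CK^2\eta\le Cc_1/k^2 .
\end{equation}
This proves the gap bound. For small $c_1$, it also reduces part 3 to points with $\|\nabla f^\circ\|\le\eps_0$, where $\eps_0=c/k^2$ is small. Fix such a point. From now on all quantities refer to $f^\circ$.

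\emph{Claim: each of the two copies has $\partial_\tau H\le C\sqrt{\eps_0}$.} Outside the stages $\partial_\tau H\le0$, so consider stage $t$.

Suppose $w_j$ or $w_j'$ is rising. The block $p_j$ then appears only in $\ell_{t,j}$, $W_{t,j}$ and $\kappa(p_j)$. If $\|p_j\|\ge3$, then $W_{t,j}$ is locally constant by (F1), and $C_1\kappa$ makes the gradient exceed $1$. So $\|p_j\|<3$ and $\ell_{t,j}=\|p_j-e\|^2$, where $\|e\|\le1$ and $e$ does not depend on $p_j$. Since $W_{t,j}$ is nondecreasing in $\ell_{t,j}$, (F2) gives $2w_j\|p_j-e\|\le\eps_0$. If $w_j$ is rising, then
\[
\partial_\tau H\le C\sqrt{w_j}\,\|p_j-e\|^2\le C\sqrt{\eps_0}.
\]
If $w_j'$ is rising, then $w_j=1$ and $\ell_{t,j}\le\eps_0^2<\delta^2$. Thus $W_{t,j}=0$ and $\partial_\tau H=0$.

Suppose $w_*$ is rising. It suffices to show that
\[
P_t-P_{t-1}\le\sum_{j=0}^k(\ell_{t,j}+W_{t,j}).
\]
The left side is at most $K$, and it vanishes if $U_{t-1}=0$. So assume $U_{t-1}>0$, which gives $\bar U_t=1$, and assume that no $W_{t,j}$ equals $K$. Then $\ell_{t,j}<2\delta^2$ for all $j\ge1$, and Lemma \ref{fold} gives $\chi(y_t)=1$. Hence $P_t-P_{t-1}\le K\lambda_t\gamma_t$. If $\ell_{t,0}<2\delta^2$, the same lemma gives $\|\xi_t-e_t\|\le81\sqrt2\,\delta\le\delta_1/\sqrt2$, so $\gamma_t=0$. Otherwise $t$ is soft, and $K\lambda_t=\delta^2\le\ell_{t,0}$. This proves the claim.

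\emph{Conclusion.} If $\tau\le3T/2$, the claim gives $\partial_\tau f^\circ\le-1+C\sqrt{\eps_0}<-\eps_0$, which is impossible. So $\tau>3T/2$. One of the two clocks $\tau$ and $\tau-2T$ is then positive and lies in $[3T/2,7T/2]$ modulo $4T$. For that copy, $\partial_\tau H\le-cP_K/T$. Consequently,
\[
P_K\le CT\sqrt{\eps_0}\le\delta^2K/8 .
\]
It follows that $U_K>0$ and $Z_K\le\delta^2/4$. Thus $\gamma_t<1$ for every hard $t$ and for all but at most $K/4$ soft $t$. Finally, $\gamma_t<1$ means $\|\xi_t-e_t\|<\delta_1$.
\end{proof}

\section{Proof of Theorem \ref{large}}

We build a random sequential system of length $K\le R$, with $K/2$ steps. In step $t$, the soft vector $\xi_{2t-1}$ estimates a hidden direction. The hard vector $\xi_{2t}$ records the signatures left in that estimate.

\subsection*{Step 1: the system}

\textbf{Parameters.} Put
\[
J=Kn+1,\quad s=\big\lceil C(n+K)\log(2nK)+C\log B\big\rceil,\quad
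\beta=\frac1{4n\sqrt{Js}},\quad\epsilon_*=\frac\beta{40J},\quad\Lambda=\frac{4\sqrt n}{\epsilon_*}.
\]
A sample is a uniform pair $z=(i,i')\in[N]\times[N']$, where $N$ and $N'$ are chosen below. We call $i$ its name. Signatures have $s$ bits and are kept on $J$ separate \emph{tracks}. Let $\mathcal X=[N]\times[J]\times[s]\times\{0,1\}$. A coordinate $\nu=(i,g,l,b)\in\mathcal X$ stands for ``bit $l$ of the signature of name $i$ on track $g$ equals $b$''.

\textbf{Records.} Apply Lemma \ref{fold} in $\RR^{\mathcal X}$ with $k_0=O(\log(1/\epsilon_*))$ folds. Put $\mathrm{enc}(a)=\Phi_{k_0}\circ\dots\circ\Phi_1(a/2)$ and $\mathrm{dec}=2\chi\,\Dec$. Both maps are $\epsilon_*^{-C}$-regular, $\|\mathrm{dec}\|\le8$, and $\mathrm{enc}$ takes unit values. Moreover,
\begin{equation}\label{record}
\|a\|\le4,\ \ \|\xi-\mathrm{enc}(a)\|\le\delta_1\quad\Longrightarrow\quad\|\mathrm{dec}(\xi)-a\|\le\epsilon_* .
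\end{equation}
Write $\alpha_t=\mathrm{dec}(\xi_{2t})\in\RR^{\mathcal X}$. The history at step $t$ is $\alpha=(\alpha_1,\dots,\alpha_{t-1})$. Targets are padded with zeros to a common dimension $D_0$, and padding coordinates of inputs are ignored.

\textbf{Thresholds.} Cut $(\beta/2,\beta)$ into $2J$ equal intervals, and let $I_1,\dots,I_J$ be every second one. Their $3\epsilon_*$-neighborhoods are disjoint and do not contain $0$. Cut each $I_g$ into $J'=K|\mathcal X|+1$ equal open intervals $I_{g,j}$. Denote their midpoints by $m_{g,j}$ and their common half-length by $h$. For $j\in[J']$, with $g(\nu)$ the track of $\nu$, put
\[
A_j(\alpha)=\{(t',\nu):t'<t,\ \alpha_{t',\nu}>m_{g(\nu),j}\},\qquad
\tilde\varphi_j(\alpha)=\prod_{t'<t,\ \nu}\omega\Big(\frac{2(\alpha_{t',\nu}-m_{g(\nu),j})^2}{h^2}-1\Big).
\]
Each coordinate of $\alpha$ lies in at most one $I_{g(\nu),j}$, so some $\tilde\varphi_j$ equals $1$. Put $\varphi=\tilde\varphi/\|\tilde\varphi\|$. The set $A_j(\alpha)$ is locally constant near the support of $\varphi_j$.

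\textbf{Secrets.} For a set $A\subseteq[K/2]\times\mathcal X$, let $A^g$ be its part on track $g$. For all $t,i,g$, let $\mathsf S_{t,i,g}$ be an independent uniformly random table that maps sets $A^g$ to $\{0,1\}^s$. Let $\mathsf k_{t,A,i}\in\RR^{\mathcal X}$ equal $(Js)^{-1/2}$ at the coordinates $(i,g,l,\mathsf S_{t,i,g}(A^g)_l)$, for $g\in[J]$ and $l\in[s]$, and equal $0$ elsewhere. These vectors are orthonormal as $i$ varies.

For every triple $(t,j,A)$, independently draw a uniformly random matrix with orthonormal columns,
\[
Q_{t,j,A}=(v,U,W_1,\dots,W_{N'})\in\RR^{D\times\rho},\qquad\rho=1+(N'+1)|\mathcal X| .
\]
Here $v$ is one column, and the columns of $U$ and of each $W_{i'}$ are indexed by $\mathcal X$. The sample $(i,i')$ receives a hint and a check matrix,
\begin{equation}\label{data}
q_i=\mathbf 1\{\text{name }i\text{ does not occur in }A\}\,(v+R\,U\mathsf k_{t,A,i}),\qquad U+\Lambda W_{i'} .
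\end{equation}

\textbf{Targets.} For any of these objects $Y$, let $Y(\alpha)$ be the vertical stack of the blocks $\varphi_j(\alpha)Y_{t,j,A_j(\alpha)}$, $j\in[J']$. It is smooth in $\alpha$, and $Q(\alpha)$ has orthonormal columns. Define
\begin{align*}
e_{2t-1}&=v(\alpha),&e_{2t-1,z}&=q_i(\alpha),\\
e_{2t}&=\mathrm{enc}\big(U(\alpha)^\top\xi_{2t-1}\big),&e_{2t,z}&=\mathrm{enc}\big((U(\alpha)+\Lambda W_{i'}(\alpha))^\top\xi_{2t-1}\big).
\end{align*}

We check (S2). At most $4\|\alpha\|^2/\beta^2\le128K/\beta^2$ names occur in the sets $A_j(\alpha)$. For all other names, the vectors $(q_i(\alpha)-v(\alpha))/R$ are orthonormal. So for a unit vector $u$,
\[
\E_i|\ip u{q_i(\alpha)-v(\alpha)}|\le\frac R{\sqrt N}+\frac{CRK}{\beta^2N}.
\]
Choose $N\ge100n^2$ so that this is at most $\eta$. Bessel's inequality also gives $\E_{i'}\|W_{i'}(\alpha)^\top\xi_{2t-1}\|\le4/\sqrt{N'}$. Choose $N'$ so that $4\Lambda\epsilon_*^{-C}/\sqrt{N'}\le\eta$. Then (S2) holds.

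Finally, set $D=\lceil\rho(1+1600K/\epsilon_*^2)\rceil$. Each size chosen above, and each inverse tolerance, is polynomial in the earlier ones. Hence (S1) holds with $\Gamma,D_0\le(nR\log B)^C$. Let $f_z$ be the losses of Lemma \ref{clock}. Its hypotheses on $k$ are met in Step 4.

\subsection*{Step 2: a stationary output contains a chain of signatures}

With probability at least $0.99$, the $n$ samples have distinct names. Let $S$ be the set of their names, and let $S'$ be the set of their second indices.

For each $(t,j,A)$, the vectors and matrix columns (\ref{data}) of all the samples are images under $Q_{t,j,A}$ of coefficient vectors in $\RR^\rho$. Let $E_{t,j,A}$ be the span of these coefficient vectors. Condition on the pairs $z$, the tables, the coins, and the restriction of every $Q_{t,j,A}$ to $E_{t,j,A}$. This fixes all sampled losses. It therefore fixes the output and its two decoded sequences, whatever the number of rounds.

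Under this conditioning, $Q=Q_{t,j,A}$ maps $E^\perp$ by a uniformly random isometry into $(QE)^\perp$. For a fixed vector $y$, the component of $Q^\top y$ orthogonal to $E$ thus has expected squared norm at most $\|y\|^2\rho/(D-\rho)$. Apply this to each block $y_j$ of each $\xi_{2t-1}$, with $A=A_j(\alpha)$, in both sequences. The squared norms of all these blocks sum to at most $16K$. By Markov's inequality, with probability at least $0.99$ the orthogonal components have total squared norm at most $\epsilon_*^2$. Assume this from now on.

Suppose the output is $c/k^2$-stationary, and take a decoded sequence that follows the system. Fix a step $t$. The projection of $Q^\top y_j$ on $E$ is a combination of the coefficient vectors. Let $a_{j,i}/R$ be the coefficient of the hint $q_i$, with $a_{j,i}=0$ if $i\notin S$ or if $i$ occurs in $A_j$. Let $b_{j,i'}\in\RR^{\mathcal X}$ hold the coefficients of the check matrix of $i'\in S'$. The parts of the projection that correspond to $v$, $U$ and $W_{i'}$ are
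\[
\frac1R\sum_ia_{j,i},\qquad\sum_ia_{j,i}\mathsf k_{t,A_j,i}+\sum_{i'\in S'}b_{j,i'},\qquad\Lambda b_{j,i'} .
\]
The projection has norm at most $\|y_j\|$. So $\|\sum_{i'}b_{j,i'}\|\le\sqrt n\|y_j\|/\Lambda=\epsilon_*\|y_j\|/4$, and $\|(a_{j,i})_i\|\le(1+\epsilon_*)\|y_j\|$. Put $a_i^t=\sum_j\varphi_ja_{j,i}$. Summing over $j$ with Cauchy--Schwarz and using (\ref{record}), we obtain
\begin{gather}
\|a^t\|\le(1+\epsilon_*)\|\xi_{2t-1}\|,\qquad\Big|\ip{\xi_{2t-1}}{v(\alpha)}-\frac1R\sum_ia_i^t\Big|\le\epsilon_*,\label{mass}\\
\Big\|\alpha_t-\sum_{j,i}\varphi_ja_{j,i}\mathsf k_{t,A_j,i}\Big\|\le3\epsilon_* .\label{score}
\end{gather}

There are fewer than $J$ numbers $a_i^t/\sqrt{Js}$ with $i\in S$ and $t\le K/2$. So there is a track $g$ such that none of them lies within $3\epsilon_*$ of $I_g$. Let $G_t$ be the set of names for which this number lies above $I_g$. Define
\begin{equation}\label{chain}
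\mathcal A_1=\emptyset,\qquad
\mathcal A_{t+1}=\mathcal A_t\cup\big\{\big(t,(i,g,l,\mathsf S_{t,i,g}(\mathcal A_t)_l)\big):i\in G_t,\ l\in[s]\big\}.
\end{equation}

We claim that, before step $t$, no recorded coordinate on track $g$ lies in $I_g$, and that those above $I_g$ form exactly $\mathcal A_t$. This is true for $t=1$. If it holds for $t$, then $A_j^g=\mathcal A_t$ for every $j$. So all the vectors $\mathsf k_{t,A_j,i}$, $j\in[J']$, agree on track $g$. By (\ref{score}), the coordinate $(i,g,l,b)$ of $\alpha_t$ is within $3\epsilon_*$ of
\[
\mathbf 1\{b=\mathsf S_{t,i,g}(\mathcal A_t)_l\}\,a_i^t/\sqrt{Js}.
\]
This proves the claim for $t+1$. In particular, the chain (\ref{chain}) can be read from the output by thresholding.

A name in $G_t$ occurs in every later set $A_j$, so its later coefficients vanish. Hence the sets $G_t$ are disjoint subsets of $S$. At least $K/4$ steps have $\|\xi_{2t-1}-v(\alpha)\|<1/10$. For such a step, (\ref{mass}) gives $\|a^t\|\le2$ and $\sum_ia_i^t\ge R/2$. The names outside $G_t$ contribute at most $n\beta\sqrt{Js}=1/4$ to this sum. Thus $2\sqrt{|G_t|}\ge R/4$, and
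\begin{equation}\label{size}
|G_t|\ge R^2/64\quad\text{for at least $K/4$ steps.}
\end{equation}
In particular, $n\ge KR^2/256$.

\subsection*{Step 3: a chain needs many rounds}

Allow one merged party with at most $KR^2/512$ samples. We now use a different conditioning. Fix the pairs $z$ with distinct names, the coins, and all the matrices $Q$. Fix also a track $g$, the tables of the other tracks, and disjoint sets $G_t\subseteq S$ that satisfy (\ref{size}). Each party's losses are then determined by the track-$g$ tables of its own names. These tables are uniform and independent.

Scan the steps in order, and close a \emph{segment} as soon as its signers belong to at least two parties. Let $u$ be the number of closed segments. Apart from its closing step, all signers of a segment belong to one party. The same holds for the steps after the last segment. If this party is an ordinary worker, at most $64m/R^2$ of these steps satisfy (\ref{size}). The merged party accounts for at most $K/8$ such steps in total. Therefore $K/4\le(u+1)(1+64m/R^2)+K/8$, that is,
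\begin{equation}\label{segments}
u+1\ge\frac{KR^2}{8(R^2+64m)} .
\end{equation}

Let $V_b$ list the signatures that the chain (\ref{chain}) uses in segment $b$. They come from distinct tables, so $V_1,\dots,V_u$ are independent and uniform. At level $b$, the entries on the chain in segments $1,\dots,b$ are set according to $V_1,\dots,V_b$, and all other entries are uniform. Level $u$ is the true law of the inputs given $V$.

We verify the hypothesis of Lemma \ref{rounds}. Fix a party and $V_1,\dots,V_{b-1}$. For each possible value $w$ of $V_b$, let $Y_w$ collect those entries of the party that belong to later steps and whose arguments agree with $(V_1,\dots,V_{b-1},w)$ through segment $b$. These collections are disjoint. Let $Y'$ collect the party's remaining entries.

The pair $(Y',V_b)$ has the same law at levels $b$ and $b+1$. Given this pair, the $Y_w$ are independent and uniform at both levels. Given $Y'$, each value of $V_b$ has probability at most $2^{-s}$, because it prescribes an entry in a table of another party.

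At level $b+1$, the variable $V_{b+1}$ is obtained from $Y_{V_b}$ by continuing the chain with independent tables for the other parties. At level $b$, it can be obtained in the same way from an independent copy of $Y_{V_b}$. The later secrets are independent of everything else. So, given $Y'$ and $V_b=w$, the two laws of $(V,W)$ are within $\mathrm{tv}_w$. Lemma \ref{index} gives $\zeta=\sqrt{2^{-s}B}$.

By Lemma \ref{rounds}, if $r<u$, a given decoded sequence contains this chain with probability at most $2^{-s}+(3MK)^K\sqrt{2^{-s}B}$. Take a union bound over the two sequences, the $J$ tracks and the at most $(K+1)^n$ choices of $(G_t)$. By the choice of $s$, the total is at most $0.01$.

Combine this with Step 2. Suppose that $n<KR^2/256$, or that $r+1$ is smaller than the right side of (\ref{segments}). Then the output is $c/k^2$-stationary with probability at most $0.03$. The protocol therefore fails for some fixed choice of the matrices and tables.

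\subsection*{Step 4: scaling}

Put $k=\lceil C\mathcal L\rceil$. Choose $G=C\eps k^2$ so that (\ref{scale}) turns the threshold $c/k^2$ into $\eps$, and let $\lambda=\sigma/L$ and $R=c\sigma/G$. Let $K$ be the largest even integer with
\[
K\le c'\,\frac{\min\{L\Delta,\sigma^2\}}{\sigma Gk},
\]
where $c'$ is small enough that $Kk\le R$. If $K=0$, then $n_0<c_0\sigma^2/\eps^2\le m$ when the constant in $n_0$ is small, and the theorem is trivial.

Otherwise $2\le R\le\sigma/\eps$, so $k\ge C\log(\Gamma R)$ and Lemma \ref{clock} applies. The rescaled losses are $\sigma$-Lipschitz and $L$-smooth, and the gap is at most $\Delta$. The dimension is at most $C^kKD_0\le e^{C\mathcal L}$. Finally,
\[
KR^2\ge c\,\frac{\sigma\min\{L\Delta,\sigma^2\}}{\eps^3k^7},\qquad R^2\le m/c_0 .
\]
For a small constant in the definition of $n_0$, we have $n_0\le KR^2/512$, and the right side of (\ref{segments}) is at least $n_0/m$. \qed

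\section{Proof of Theorem \ref{async}}

For the upper bound, run Algorithm \ref{alg} on the $\mu_+$ fastest workers. It takes $O(\mu_+)$ rounds, each of duration at most $h_{\mu_+}$.

For the lower bound, note that the conclusion $n>n_0$ of Theorem \ref{large} holds for any function of the samples. So a protocol that solves (\ref{prob}) has $M>\mu_-$. Merge the $\mu_-$ fastest workers into one party, and cut time into intervals of length $h=h_{\mu_-+1}$.

A message of any other worker appears only after the interval in which it was written. What the merged party writes during an interval is therefore determined by its data and the messages of earlier intervals. What another worker writes is determined by its data, those earlier messages, and the merged party's messages in the current interval. So two rounds simulate one interval. A protocol that finishes by time $\tau$ yields one with $r\le2\tau/h+2$ rounds. Theorem \ref{large} gives $r+1\ge\mu_-$, and hence $\tau\ge(\mu_--3)h/2$. \qed

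\end{document}
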